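# A SHORT PROOF OF THE SAMPLE COMPLEXITY BOUND FOR ADAPTIVE HILL ESTIMATION OF GENERALIZED PARETO TAILS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimation of a small probability $p_x=\mathbb P(X>x)$ when $X$ has a generalized Pareto distribution with known location and unknown scale and shape $\xi$. Ahn, Juneja, Pagare, and Samudra (2025) sketch a proof that, for $0<\xi<1/2$, an adaptive Hill plug-in estimator attains relative error $\delta$ once the sample size $n$ is of order $(\log(1/p_x)/\delta)^{2+1/\xi}$, up to a factor $\log n$ that they discard. We give a short, complete proof for all $0<\xi<1$, with $\log n$ reduced to $\log\log n$. It applies when the constant in the selection rule exceeds the critical iterated-logarithm value. It also yields their peaks-over-threshold bound for distributions with an exact generalized Pareto tail. Unless the distribution is purely Pareto, the factor $\log\log n$ is necessary for this estimator. Recomputing the Hill estimator once removes it.

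## 1 INTRODUCTION

Risk assessment often calls for the probability $p_x=\mathbb P(X>x)$ at a level $x$ beyond all available observations. The empirical frequency needs on the order of $1/p_x$ samples, so it is common to fit a generalized Pareto distribution (GPD) and extrapolate. Ahn et al. (2025) quantify the cost of doing so. They estimate the shape $\xi\in(0,1/2)$ by an adaptive version of the estimator of Hill (1975), and the scale by a median of means. Their main result, Proposition 8, asserts relative error at most $\delta$ with probability at least $1-\delta_0$, for all large $x$, when

$$n\ge\max\left\{\kappa_1\left(\frac{\log(1/p_x)}{\delta}\right)^{2+1/\xi},\ \kappa_2\left(\frac{\log(1/p_x)}{\delta}\right)^{2}\right\}\log\frac{9}{\delta_0}.\tag{1}$$

The constants may depend on the distribution and on $\delta_0$. The first requirement is derived for $n/\log n$ in their inequality (15), and the logarithm is then explicitly ignored. Their Proposition 9 extends the result to the peaks-over-threshold (POT) method.

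Their argument has three ingredients. The first is the risk bound of Boucheron and Thomas (2015), which comes from an oracle inequality and, behind that, from Talagrand's concentration inequality for exponential variables. The second is a deviation bound for the median of means (Bubeck et al. 2013). The third is a Taylor approximation, which is assumed to be exact. Lederer et al. (2025) give a more elementary analysis of adaptive Hill estimation, but for a different selection rule and with a larger power of $\log\log n$.

Our proof uses none of the three ingredients. For a GPD, the Hill estimator is an average of independent exponential variables plus an explicit remainder, and one order statistic bounds all the relevant remainders. Chebyshev's and Doob's inequalities therefore suffice to analyze the selection rule. Moreover, an exact identity shows that only the error in the shape is magnified by $\log(1/p_x)$. The estimates of the scale and of the threshold exceedance probability merely have to be consistent.

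The resulting bound has $\log\log n$ in place of the discarded $\log n$, needs no second term in (1), and holds for $0<\xi<1$, under the tuning conditions of Section 2. We stress that (1) cannot be proved with no extra factor at all: for this estimator it is false unless the GPD is purely Pareto. We prove this, and we show that (1) does hold as printed after one further Hill computation.

Several ideas in the proof are borrowed. The exponential representation is due to Rényi (1953), and the resulting decomposition of the Hill estimator appears in Mason (1982). Lederer et al. (2025) also bound its remainder pathwise, and Boucheron and Thomas (2015, Remark 3.6) mention Chernoff bounding as a possible alternative to their method. Comparison with a deterministic index is the method of Lepski (1990), used in both papers. Iterated-logarithm control of the Hill process goes back to Drees and Kaufmann (1998). The dominant role of the shape in extrapolation is classical; see de Haan and Ferreira (2006, Section 4.4).

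Section 2 defines the estimator. Section 3 contains the entire proof of the main result, and Section 4 deduces the POT bound. Section 5, which those proofs do not use, examines sharpness. Section 6 concludes.

## 2 BACKGROUND

Given $\delta,\delta_0\in(0,1)$, we want an estimator $\hat p_n$, built from $n\ge3$ i.i.d. samples, to satisfy

$$\mathbb P(|\hat p_n/p_x-1|>\delta)\le\delta_0.\tag{2}$$

The GPD with known location $x_0\in\mathbb R$, scale $\beta>0$, and shape $\xi\in(0,1)$ has tail

$$p_x=\bar F(x)=\left(1+\frac{x-x_0}{\sigma}\right)^{-1/\xi}\quad(x\ge x_0),\qquad \sigma:=\beta/\xi,$$

and mean $x_0+\beta/(1-\xi)$. We write

$$L_x=\log(1/p_x),\qquad \alpha=2+1/\xi,\qquad c=x_0/\sigma-1.$$

The pure Pareto case is $c=0$.

Let $X_{1,n}\ge\dots\ge X_{n,n}$ be the ordered sample. For $k<n$ with $X_{k+1,n}>0$, the Hill estimator is $\hat\xi(k)=k^{-1}\sum_{j\le k}\log(X_{j,n}/X_{k+1,n})$. Call such an index $k\ge\ell_n$ *admissible* if

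$$|\hat\xi(i)-\hat\xi(k)|\le\hat\xi(i)\,r_n/\sqrt i\qquad\text{for all }\ell_n\le i\le k.\tag{3}$$

Let $\hat k_n$ be the largest admissible index. Let $\hat S_n$ be the median of the means of $m_n$ disjoint, prespecified blocks of at least $\lfloor n/m_n\rfloor$ samples each. The estimator of Ahn et al. (2025) is

$$\hat\xi_n=\hat\xi(\hat k_n),\qquad\hat\beta_n=(\hat S_n-x_0)(1-\hat\xi_n),\qquad\hat p_n^{\tt GPD}=\left(1+\hat\xi_n\frac{x-x_0}{\hat\beta_n}\right)^{-1/\hat\xi_n}.\tag{4}$$

We set it to zero if $\hat\xi_n$ or $\hat\beta_n$ is undefined or not positive. Unless stated otherwise, the tuning sequences are fixed and satisfy

$$\ell_n\asymp\log n,\qquad m_n=o(n),\qquad 2<\liminf_{n\to\infty}\frac{r_n^2}{\log\log n}\le\limsup_{n\to\infty}\frac{r_n^2}{\log\log n}<\infty.\tag{5}$$

**Remark 1** (Reading the selection rule). Ahn et al. take $m_n$ constant in $n$ and $r_n\asymp\sqrt{\log((2/\delta_0)\log n)}$, without specifying the multiplicative constant. Condition (5) allows every constant above $\sqrt2$. It also allows the practical choice $r_n=\sqrt{2.1\log\log n}$ of Boucheron and Thomas (2015). Display (13) of Ahn et al. lets $i$ run up to $n$, whereas we use $i\le k$, as described by Boucheron and Thomas (2015, Section 2.3). Section 5.3 shows that the result fails with a constant below $\sqrt2$, and also with the longer range of $i$.

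Sections 3 and 4 use only Chebyshev's inequality and three textbook facts.

- **Rényi's representation.** If $U_1<\dots<U_n$ are uniform order statistics and $U_{n+1}=1$, then the variables $E_j=j\log(U_{j+1}/U_j)$, $j\le n$, are i.i.d. standard exponential.
- **Doob's inequality.** A nonnegative submartingale satisfies $\mathbb P(\max_{i\le N}M_i\ge t)\le\mathbb E[M_N]/t$.
- **The law of large numbers.** Averages of i.i.d. integrable variables converge in $L^1$ to their mean.

## 3 GENERALIZED PARETO DISTRIBUTION

Fix $\xi\in(0,1)$ and $c_0>0$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. All limits in this section are uniform over the pairs $(x_0,\beta)$ with $|c|\le c_0$.

### 3.1 Estimating the Shape

The variables $U_j=\bar F(X_{j,n})$ are uniform order statistics, and $X_{j,n}=\sigma U_j^{-\xi}(1+cU_j^\xi)$. Since $\sum_{j\le k}\log(U_{k+1}/U_j)=\sum_{j\le k}E_j$, taking logarithms gives

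$$H_k:=\frac{\hat\xi(k)}{\xi}=1+Z_k-B_k,\qquad Z_k:=\frac1k\sum_{j\le k}(E_j-1),\qquad B_k:=\frac1{k\xi}\sum_{j\le k}\log\frac{1+cU_{k+1}^\xi}{1+cU_j^\xi}.\tag{6}$$

For convenience, we extend $(E_j)$ to an infinite i.i.d. sequence.

**Lemma 1.** Let $k=k(n)$ be integers with $\ell_n\le k=o(n)$, and let $\theta>0$ satisfy $\liminf\theta^2r_n^2/\log\log n>2$. Then w.h.p. $X_{k+1,n}>0$ and

$$|B_i|\le\frac{4c_0}{\xi}\left(\frac kn\right)^\xi,\qquad|Z_i|\le\frac{\theta r_n}{\sqrt i}\qquad\text{for all }\ell_n\le i\le k.$$

*Proof.* The number of $U_j$ below $2k/n$ has mean $2k$ and variance at most $2k$. Hence $U_{k+1}\le2k/n$ with probability at least $1-2/k$. On this event, $|c|U_{k+1}^\xi\le1/2$ for large $n$, so $X_{k+1,n}>0$. For $j\le k+1$, each $\log(1+cU_j^\xi)$ lies between $0$ and $\log(1+cU_{k+1}^\xi)$. Thus, for every $i\le k$,

$$\xi|B_i|\le|\log(1+cU_{k+1}^\xi)|\le2c_0(2k/n)^\xi\le4c_0(k/n)^\xi.$$

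For $Z_i$ we use the usual blocking from the law of the iterated logarithm. Put $s=\theta r_n$ and choose $q>1$ with $\liminf s^2/\log\log n>2q$. For $0<\lambda<1$,

$$\log\mathbb E\,e^{\pm\lambda(E_1-1)}=\sum_{j\ge2}\frac{(\pm\lambda)^j}{j}\le\frac{\lambda^2}{2(1-\lambda)}.$$

Given $N\ge\ell_n$, apply Doob's inequality to $\exp(\pm\lambda iZ_i)$ with $\lambda=s/(q\sqrt N)$. Since $\lambda\le s/\sqrt{\ell_n}\to0$, we obtain, uniformly in $N$,

$$\mathbb P\left(\max_{i\le qN}i|Z_i|>s\sqrt N\right)\le2\exp\left(-\frac{s^2}{q}+\frac{s^2}{2q(1-\lambda)}\right)=o\left(\frac1{\log n}\right).$$

The range $[\ell_n,n]$ is covered by $O(\log n)$ intervals $[N,qN]$, and $s\sqrt N\le s\sqrt i$ for $i$ in such an interval. A union bound finishes the proof. □

**Lemma 2.** Let $a_n=(\log\log n/n)^{1/\alpha}$. There is a constant $C$, depending only on $\xi$, $c_0$, and the two limits in (5), such that $|\hat\xi_n/\xi-1|\le Ca_n$ w.h.p.

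*Proof.* Choose $\tau\in(0,1/4)$ so that Lemma 1 applies with $\theta=1-4\tau$. Let $k_*$ be the largest integer with $(4c_0/\xi)(k_*/n)^\xi\le\tau r_n/\sqrt{k_*}$. Then

$$k_*\asymp(r_n^2n^{2\xi})^{1/(1+2\xi)},\qquad\varepsilon:=r_n/\sqrt{k_*}\asymp(k_*/n)^\xi\asymp a_n.\tag{7}$$

Chebyshev's inequality gives $\mathbb P(|Z_{k_*}|>\tau\varepsilon)\le(\tau r_n)^{-2}\to0$. Together with (6) and Lemma 1 for $k=k_*$, this shows that w.h.p.

$$|H_{k_*}-1|\le2\tau\varepsilon,\qquad|H_i-1|\le(1-3\tau)r_n/\sqrt i\quad(\ell_n\le i\le k_*).$$

For these $i$ and large $n$, we have $H_i\ge1-r_n/\sqrt{\ell_n}\ge1-\tau$, and therefore

$$|H_i-H_{k_*}|\le(1-\tau)r_n/\sqrt i\le H_i\,r_n/\sqrt i.$$

Thus $k_*$ is admissible, so $\hat k_n\ge k_*$. We may then use (3) with $k=\hat k_n$ and $i=k_*$, which gives $|H_{\hat k_n}-1|\le H_{k_*}\varepsilon+2\tau\varepsilon\le2\varepsilon$ for large $n$. □

### 3.2 Estimating the Tail Probability

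The next lemma shows why no rate is needed for the scale.

**Lemma 3.** Let $\hat p_n$ be given by (4), with $\hat\xi_n$ any estimator that tends to $\xi$ in probability. Then w.h.p.

$$\log(\hat p_n/p_x)=(1-\xi/\hat\xi_n)L_x+R_n(x)\qquad\text{for all }x\ge x_0,\tag{8}$$

where $\sup_{x\ge x_0}|R_n(x)|\to0$ in probability.

*Proof.* At least half of the block means $\bar X_j$ are at least as far from $\mathbb E X$ as their median is. Hence

$$\mathbb E|\hat S_n-\mathbb EX|\le\frac2{m_n}\sum_j\mathbb E|\bar X_j-\mathbb EX|=o(\sigma),$$

by the law of large numbers for $(X-x_0)/\sigma$, whose law depends only on $\xi$. So $\hat\sigma_n:=\hat\beta_n/\hat\xi_n$ satisfies $\hat\sigma_n/\sigma\to1$ in probability.

Put $z=x-x_0$. Since $\log(1+z/\sigma)=\xi L_x$, identity (8) holds with

$$R_n(x)=\frac1{\hat\xi_n}\log\frac{1+z/\sigma}{1+z/\hat\sigma_n}.$$

The ratio inside the logarithm lies between $1$ and $\hat\sigma_n/\sigma$ for every $z\ge0$, which proves the claim. □

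We can now prove the main result.

**Proposition 4.** Assume (5), and let $X$ follow a GPD with known $x_0$, shape $\xi\in(0,1)$, and $|c|\le c_0$. Put $\kappa=(8C)^\alpha$, with $C$ from Lemma 2. For any $\delta,\delta_0\in(0,1)$ and all sufficiently large $x$, the estimator $\hat p_n^{\tt GPD}$ satisfies (2) whenever

$$\frac{n}{\log\log n}\ge\kappa\left(\frac{\log(1/p_x)}{\delta}\right)^{2+1/\xi}.\tag{9}$$

More precisely, (9) implies (2) for every $x\ge x_0$ once $n\ge n_0$, where $n_0$ depends only on $\xi,c_0,\delta,\delta_0$, and the tuning sequences.

*Proof.* By Lemmas 2 and 3, there is $n_0$ such that, for $n\ge n_0$, with probability at least $1-\delta_0$, identity (8) holds with

$$|1-\xi/\hat\xi_n|\le2Ca_n\qquad\text{and}\qquad\sup_x|R_n(x)|\le\delta/4.$$

Condition (9) says that $2Ca_nL_x\le\delta/4$. Hence $|\log(\hat p_n^{\tt GPD}/p_x)|\le\delta/2$, and the relative error is at most $e^{\delta/2}-1\le\delta$. For large $x$, (9) forces $n\ge n_0$. □

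Any given GPD is covered by taking $c_0=1+|c|$. Since $\log\log n\le\log n$ and $\log(9/\delta_0)>1$, Proposition 4 implies Proposition 8 of Ahn et al. (2025) with its discarded logarithm restored. The confidence level affects only how large $x$ must be, which neither statement quantifies.

## 4 PEAKS OVER A THRESHOLD

As in Ahn et al. (2025, Section 4), suppose now only that, for some $v$, the law of $X$ given $X>v$ is a GPD with location $v$. Let $\bar F$ denote the tail of $X$. For a threshold $u\ge v$, let $n_u$ be the number of samples above $u$. Apply (4) to these samples with $x_0=u$, call the result $\hat p^{\tt G}$, and set $\hat p_n^{\tt POT}=(n_u/n)\hat p^{\tt G}$.

**Proposition 5.** Assume (5), and let the GPD above $v$ have shape $\xi\in(0,1)$. There is a constant $\tilde\kappa$, and for any $\delta,\delta_0\in(0,1)$ a number $N_0$, both independent of $u$ and $x$, such that $\hat p_n^{\tt POT}$ satisfies (2) whenever $v\le u\le x$, $N:=n\bar F(u)\ge N_0$, and

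$$\frac{N}{\log\log N}\ge\tilde\kappa\left(\frac{\log(\bar F(u)/p_x)}{\delta}\right)^{2+1/\xi}.\tag{10}$$

*Proof.* Let $\sigma_v$ and $c_v$ be the parameters of the GPD above $v$. Given which samples exceed $u$, those samples are i.i.d. from the GPD with location $u$, shape $\xi$, and $\sigma_u=\sigma_v+u-v$. Its parameter $c_u=c_v\sigma_v/\sigma_u$ satisfies $|c_u|\le|c_v|$. Hence the same $\kappa$ and $n_0$ in Proposition 4 serve for all $u$. We take them for accuracy $\delta/3$ and failure probability $\delta_0/2$, and set $\tilde\kappa=2\cdot3^\alpha\kappa$.

For large $N_0$, Chebyshev's inequality gives

$$\mathbb P(|n_u/N-1|>\delta/3)\le9/(\delta^2N)\le\delta_0/2.$$

Outside this event, again for large $N_0$, we have $n_u\ge n_0$ and $n_u/\log\log n_u\ge N/(2\log\log N)$. By (10) and Proposition 4, $\hat p^{\tt G}$ then estimates $p_x/\bar F(u)$ within relative error $\delta/3$, with conditional probability at least $1-\delta_0/2$. The relative error of the product is at most $(1+\delta/3)^2-1\le\delta$. □

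If $u$ is fixed and $N\ge3$, then (10) forces $N\ge N_0$ for large $x$. This gives Proposition 9 of Ahn et al. (2025), again with an iterated logarithm in place of the discarded logarithm. The same holds for moving thresholds with $\bar F(u)/p_x\to\infty$, such as the powers of $x$ used in their experiments.

## 5 SHARPNESS

In this section the GPD is fixed, with $\xi\in(0,1)$. The averages $Z_k$ form a reverse martingale, so Doob's inequality applied to $Z_k^2$ gives

$$\mathbb P\Big(\sup_{k\ge K}|Z_k|>t\Big)\le\frac1{Kt^2}.\tag{11}$$

### 5.1 Necessity of the Iterated Logarithm

Carpentier and Kim (2015) show that adaptation over a class of tails costs an iterated logarithm in the worst case. Rule (3) pays this price at every GPD with $c\ne0$.

**Proposition 6.** Assume (5) and $c\ne0$. If $n,x\to\infty$ with $n/\log\log n=o(L_x^\alpha)$, then $\mathbb P(|\hat p_n^{\tt GPD}/p_x-1|>\delta)\to1$ for every $\delta\in(0,1)$. In particular, this happens for the smallest $n$ allowed by (1), whatever the positive constants $\kappa_1,\kappa_2$.

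*Proof.* Let $k_*$ be as in Lemma 2. We have $\log(1/U_j)=\sum_{i=j}^nE_i/i$, with mean $\log(n/j)+O(1/j)$ and variance $O(1/j)$. Apply Doob's inequality to the squares of the centered sums, as $j$ decreases from $n$. It shows that $\max_{k_*/2\le j\le n}|nU_j/j-1|\to0$ in probability.

Consider any $k\ge k_*$ with $X_{k+1,n}>0$. On $[0,U_{k+1}^\xi]$, the function $y\mapsto\log(1+cy)$ is monotone, with slope at least $|c|/(1+|c|)$ in absolute value. All terms of $B_k$ thus have the same sign. Keeping those with $j\le\lceil k/2\rceil$, we find a constant $b>0$ such that w.h.p., for all such $k$,

$$|B_k|\ge\frac{|c|}{2\xi(1+|c|)}\left(U_{k+1}^\xi-U_{\lceil k/2\rceil}^\xi\right)\ge2b(k/n)^\xi.$$

Now use (11) with $K=k_*$ and $t=b(k_*/n)^\xi$. By (7), $Kt^2\asymp r_n^2\to\infty$. Hence w.h.p.

$$|H_k-1|\ge b(k/n)^\xi\qquad\text{for all }k\ge k_*\text{ with }X_{k+1,n}>0.\tag{12}$$

Since $\hat k_n\ge k_*$ w.h.p., the error $|\hat\xi_n/\xi-1|$ is w.h.p. at least a constant times $a_n$. The hypothesis says that $a_nL_x\to\infty$. By (8), $|\log(\hat p_n^{\tt GPD}/p_x)|\to\infty$ in probability. □

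### 5.2 Removing the Iterated Logarithm

For a GPD, the index that balances $Z_k$ and $B_k$ has an order determined by $\xi$, so it can be estimated. This follows the two-stage approach of Hall and Welsh (1985) and Drees and Kaufmann (1998). Put $\tilde k_n=\lceil n^{2\hat\xi_n/(1+2\hat\xi_n)}\rceil$, and let $\tilde p_n$ be the estimator (4) with $\hat\xi(\tilde k_n)$ in place of $\hat\xi_n$.

**Proposition 7.** Assume (5). For each $\delta_0\in(0,1)$ there is $\kappa'$ such that, for any $\delta\in(0,1)$ and all sufficiently large $x$, the estimator $\tilde p_n$ satisfies (2) whenever $n\ge\kappa'(L_x/\delta)^{2+1/\xi}$. If $c=0$, the same holds for $\hat p_n^{\tt GPD}$.

*Proof.* Let $K=n^{2\xi/(1+2\xi)}$, so that $(K/n)^\xi=K^{-1/2}=n^{-1/\alpha}$. By Lemma 2, $(\hat\xi_n-\xi)\log n\to0$ in probability. Hence $K/2\le\tilde k_n\le2K$ w.h.p. By (11) and Lemma 1, with probability at least $1-\delta_0/2-o(1)$,

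$$|H_{\tilde k_n}-1|\le\left(2/\sqrt{\delta_0}+8c_0/\xi\right)n^{-1/\alpha}.$$

If $c=0$, the same bound holds at $\hat k_n$, because $B_k\equiv0$ and $\hat k_n\ge k_*\ge K$ w.h.p. As $\delta_0$ is arbitrary, these estimators are consistent, so Lemma 3 applies. The proof of Proposition 4 now goes through with $n^{-1/\alpha}$ in place of $a_n$. □

### 5.3 The Selection Rule

It remains to justify the two conventions in Remark 1.

**Remark 2** (The range of $i$). Let $c\ne0$, and suppose that (3) is imposed for every $i\ge\ell_n$ at which $\hat\xi(i)$ is defined. The test at $i=k_*$ forces $H_k=1+o(1)$ w.h.p. Fix $0<\rho<\mathbb P(X>0)$. By (12), the test at $i=\lfloor\rho n\rfloor$ keeps $H_k$ bounded away from $1$ w.h.p. Thus w.h.p. no index is admissible.

**Remark 3** (The constant in $r_n$). Boucheron and Thomas (2015, Section 2.4) identify the critical constant $\sqrt2$ for a related rule, and their reasoning adapts to (3). Take $c=0$, and replace the condition on $r_n$ in (5) by $r_n^2/\log\log n\to a\in(0,2)$. The theorem of Darling and Erdős (1956) implies that $\max_{i\le M}\sqrt i\,Z_i/\sqrt{2\log\log M}\to1$ in probability as $M\to\infty$.

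Fix $\gamma\in(0,1)$ and put $K=\lceil n^\gamma\rceil$. Apply this limit with $M=\lfloor\sqrt K\rfloor$ and with $M=\ell_n$. For a constant $\rho>0$, w.h.p. some $i\in[\ell_n,\sqrt K]$ has $Z_i\ge(1+2\rho)r_n/\sqrt i$. Also $Z_K\le r_n/\sqrt K$ w.h.p. Testing an admissible $k\ge K$ at $i$ and at $K$ would give

$$1+\rho r_nK^{-1/4}\le H_k\le(1+r_nK^{-1/2})^2,$$

which is impossible for large $n$. Thus $\hat k_n<K$ w.h.p.

The density of $Z_k$ is at most $k$, so $\min_{k<K}|Z_k|>K^{-3}$ with probability at least $1-1/K$. Hence $|\hat\xi_n/\xi-1|>K^{-3}$ w.h.p., while $\hat\xi_n$ remains consistent by (11). Since $\gamma$ is arbitrary, (8) shows that (2) fails whenever $n\to\infty$ at most polynomially in $L_x$. We do not treat the boundary case $a=2$.

## 6 CONCLUSION

For exact generalized Pareto tails with $0<\xi<1$ and tuning as in (5), the GPD and POT sample complexity bounds follow from the identities (6) and (8) and elementary inequalities. The adaptive Hill plug-in estimator is accurate once $n/\log\log n$ exceeds a constant multiple of $(\log(1/p_x)/\delta)^{2+1/\xi}$. For a GPD that is not purely Pareto, this dependence on $p_x$ cannot be improved for that estimator. The iterated logarithm comes from the selection rule, and one further Hill computation removes it.

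## REFERENCES

Ahn, D., S. Juneja, T. Pagare, and S. Samudra. 2025. "Data-Driven Estimation of Tail Probabilities under Varying Distributional Assumptions". In *Proceedings of the 2025 Winter Simulation Conference*.

Boucheron, S., and M. Thomas. 2015. "Tail Index Estimation, Concentration and Adaptivity". *Electronic Journal of Statistics* 9(2):2751–2792.

Bubeck, S., N. Cesa-Bianchi, and G. Lugosi. 2013. "Bandits with Heavy Tail". *IEEE Transactions on Information Theory* 59(11):7711–7717.

Carpentier, A., and A. K. H. Kim. 2015. "Adaptive and Minimax Optimal Estimation of the Tail Coefficient". *Statistica Sinica* 25(3):1133–1144.

Darling, D. A., and P. Erdős. 1956. "A Limit Theorem for the Maximum of Normalized Sums of Independent Random Variables". *Duke Mathematical Journal* 23(1):143–155.

de Haan, L., and A. Ferreira. 2006. *Extreme Value Theory: An Introduction*. New York, NY: Springer.

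Drees, H., and E. Kaufmann. 1998. "Selecting the Optimal Sample Fraction in Univariate Extreme Value Estimation". *Stochastic Processes and their Applications* 75(2):149–172.

Hall, P., and A. H. Welsh. 1985. "Adaptive Estimates of Parameters of Regular Variation". *The Annals of Statistics* 13(1):331–341.

Hill, B. M. 1975. "A Simple General Approach to Inference about the Tail of a Distribution". *The Annals of Statistics* 3(5):1163–1174.

Lederer, J., A. Sabourin, and M. Taheri. 2025. "Adaptive Tail Index Estimation: Minimal Assumptions and Non-Asymptotic Guarantees". arXiv:2505.22371.

Lepski, O. V. 1990. "On a Problem of Adaptive Estimation in Gaussian White Noise". *Theory of Probability and Its Applications* 35(3):454–466.

Mason, D. M. 1982. "Laws of Large Numbers for Sums of Extreme Values". *The Annals of Probability* 10(3):754–764.

Rényi, A. 1953. "On the Theory of Order Statistics". *Acta Mathematica Academiae Scientiarum Hungaricae* 4:191–231.
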